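\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{\mathcal{T}}
\newcommand{\TD}{\mathcal{T}_{\mathrm{Dense}}}
\newcommand{\En}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Sparsemax}{Sparsemax}

\title{On the Exact Retrieval Error and Memory Capacity\\ of the Sparse Modern Hopfield Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
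\maketitle

\begin{abstract}
We determine the worst-case retrieval error, the optimal well-separation condition and the memory capacity of the sparse modern Hopfield model of \citet{hu2023}.
Our main result is a closed-form error bound that holds at every temperature, does not involve the dimension $d$, stays bounded as the number $M$ of patterns grows, and is attained for every $M\ge3$.
For patterns of norm $m$ with minimal distance $2R$, it shows that $2\beta R^2>1$ already gives exact retrieval from distance $R/\sqrt2$, and that $2\beta R^2\ge\lambda_\star\approx1.108$ gives it from every distance below $R$.
Both statements are optimal, and under either condition the energy has no spurious local minimum.
For random patterns we find the capacity up to a factor $1+o(1)$.
It is an explicit multiple of $d^{1/4}\big(b^2/(2b-1)\big)^{(d-1)/4}$, where $b=\beta m^2$; this holds with basins of radius $R/\sqrt2$ for all $b>1$, and of radius $R$ for $b\ge40$.
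Finally, we solve the multi-step dynamics at exponential load and show that it reaches the Shannon capacity of the Gaussian channel at a constant value of $b$.
\end{abstract}

\section{Introduction}

We replace the known guarantees for the sparse modern Hopfield model by sharp ones.

A Hopfield model places memory patterns at the minima of an energy and recalls one by descending that energy from a query \citep{hopfield1982}.
In the dense modern model of \citet{ramsauer2021}, a descent step is softmax attention.
\citet{hu2023} derived the sparsemax analogue, and stated a retrieval error bound, a well-separation condition and a capacity lower bound for it.
\citet{santos2024,santos2025} then showed that a pattern is an exact fixed point precisely when its separation is at least $1/\beta$.
To our knowledge, their one-step retrieval radius and capacity bound are the strongest available for this model.
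The radius tends to zero at the fixed-point threshold, and the capacity bound has no converse.

Three obstacles stand between these results and a sharp theory.
\begin{enumerate}[label=(C\arabic*)]
\item \textbf{Interacting Competitors.}
Once the query leaves the region where sparsemax is one-hot, any number of patterns may carry weight.
Estimating them one at a time costs a factor that grows with their number.
\item \textbf{Displaced Attractors.}
In the definition of \citet{hu2023}, a stored pattern need only be near an attractor.
An upper bound on the capacity must therefore rule out attractors that are mixtures of patterns.
\item \textbf{Dependent Iterates.}
After one update the state depends on all the patterns, so tail bounds for a fixed query no longer apply.
\end{enumerate}
For (C1), we average the sparsemax optimality conditions over the competitors and use that the competitors are also far from \emph{one another}.
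This leaves an optimization in two real variables, whose optimum is realized by a simplex.
For (C2), a second-order condition shows that only pairwise close patterns can mix in a local minimum.
For (C3), we prove a one-step limit that tolerates arbitrary small perturbations of the query.
Together these answer the following question.

\begin{center}
\fbox{\parbox{0.9\linewidth}{Exactly how large can the error of sparse retrieval be, from how far does retrieval always succeed, and how many patterns can be stored?}}
\end{center}

\paragraph{Contributions.}
\begin{itemize}
\item We find the exact worst-case retrieval error (Theorem~\ref{thm:error}), which sharpens Theorem~2.2 of \citet{hu2023} as far as possible.
From it we obtain the largest basin that a given separation guarantees (Theorem~\ref{thm:basin}).
Its radius is always above $R/\sqrt2$, whereas the radius of \citet{santos2024} is $(R^2/m)(1-1/\lambda)$, with $\lambda=2\beta R^2$.
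We also rule out spurious minima (Theorem~\ref{thm:spurious}).
\item We prove matching upper and lower bounds on the capacity for random patterns, including the leading constant (Theorem~\ref{thm:capacity}).
This separates the actual capacities of the sparse and dense models (Corollary~\ref{cor:dense}).
\item We compute the limiting retrieval error after any fixed number of steps at exponential load (Theorem~\ref{thm:evolution}).
Iterating the update attains the Shannon limit at a constant temperature, while a single update does not (Corollary~\ref{cor:shannon}).
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:retrieval} treats arbitrary patterns, Section~\ref{sec:capacity} random patterns, and Section~\ref{sec:noise} random queries.
Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:related} covers earlier work and limitations, and Appendix~\ref{app:proofs} contains all proofs.

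\paragraph{Notations.}
The patterns $\xi_1,\dots,\xi_M\in\R^d$, $M\ge2$, are distinct and form the columns of $\Xi$.
For an inverse temperature $\beta>0$, put
\[
m=\max_\mu\norm{\xi_\mu},\quad
R=\tfrac12\min_{\mu\ne\nu}\norm{\xi_\mu-\xi_\nu},\quad
b=\beta m^2,\quad
\lambda_{\mu\nu}=\tfrac\beta2\norm{\xi_\mu-\xi_\nu}^2,\quad
\lambda=\min_{\mu\neq\nu}\lambda_{\mu\nu}=2\beta R^2 .
\]
The memory $\Xi$ is \emph{normalized} if all patterns have norm $m$.
Then $\lambda=\beta\min_\mu\Delta_\mu$, where $\Delta_\mu=\min_{\nu\ne\mu}\ip{\xi_\mu}{\xi_\mu-\xi_\nu}$ is the usual separation.
We write $S_\mu(\rho)$ for the open ball of radius $\rho R$ about $\xi_\mu$, $e_\mu$ for the standard basis of $\R^M$, and $[a]_+=\max\{a,0\}$.

\section{Sharp Retrieval Guarantees for the Sparse Hopfield Model}\label{sec:retrieval}

\subsection{Energy, Dynamics and Storage}

Sparsemax is the Euclidean projection onto the probability simplex.
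It is given by $\Sparsemax(z)_\nu=[z_\nu-\tau]_+$, with $\tau$ chosen so that the entries sum to one \citep{martins2016}.
In particular,
\begin{equation}\label{eq:margin}
\Sparsemax(z)=e_\mu\iff z_\mu-z_\nu\ge1\text{ for all }\nu\ne\mu .
\end{equation}
The retrieval dynamics and the energy\footnote{This is the energy (2.1) of \citet{hu2023} with a factor $1/\beta$ on the conjugate term, as in \citet{santos2024}. The factor is needed for $\nabla\En(x)=x-\T(x)$.} are
\[
\T(x)=\Xi\Sparsemax(\beta\Xi^{\mathsf T}x),\qquad
\En(x)=\min_pJ(x,p),\qquad
J(x,p)=\tfrac12\norm x^2-\ip{\Xi p}{x}+\frac{\norm p^2-1}{2\beta}.
\]
The minimum is over probability vectors and is attained at $p=\Sparsemax(\beta\Xi^{\mathsf T}x)$.
The dense dynamics $\TD$ uses softmax in place of sparsemax.

\begin{definition}[Storage with a Basin]\label{def:stored}
Let $0<\rho\le1$. The pattern $\xi_\mu$ is \emph{$\rho$-stored} if $S_\mu(\rho)$ contains a fixed point to which $\T^t(x)$ converges for every $x\in S_\mu(\rho)$.
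\end{definition}
The case $\rho=1$ is Definition~2.2 of \citet{hu2023}, with the balls taken open so that they are disjoint.

\subsection{Exact Worst-Case Retrieval Error}

For $\lambda>0$ and $r\in[0,1]$, define
\begin{align}
F(\ell,s)&=\frac{\ell}{s}\Big[1-\lambda\big(\ell^2-r\ell+1-s\big)\Big],\\
E_M(\lambda,r)&=\max\Big\{0,\ 1-\lambda(1-r),\ \max_{\ell\ge\sqrt{s_M}}F(\ell,s_M)\Big\},
\qquad s_M=\frac{M}{2(M-1)},\quad s_\infty=\frac12 .\label{eq:E}
\end{align}
Since $F$ is cubic in $\ell$, the inner maximum is explicit.
It is attained at the larger of $\sqrt{s_M}$ and $\frac13\big(r+\sqrt{r^2+3(\lambda^{-1}-1+s_M)}\big)$, and at $\sqrt{s_M}$ if the second number is not real.

\begin{theorem}[Optimal Retrieval Error]\label{thm:error}
Let $\beta>0$ and $\norm{x-\xi_\mu}=rR$ with $r\in[0,1]$.
\begin{enumerate}[label=(\alph*)]
\item For every normalized memory,
\[
\norm{\T(x)-\xi_\mu}\le R\,E_M(\lambda,r)\le R\,E_\infty(\lambda,r).
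\]
For arbitrary norms, the error is at most $(1+\eta)R\,E_M\big(\frac{\lambda}{1+\eta},r\big)$, where $\eta=\frac\beta2(m^2-\norm{\xi_\mu}^2)$.
\item For all $\beta,R,r$ and $d\ge M\ge3$, some normalized memory and query have error exactly $R\,E_M(\lambda,r)$.
\item Over the same memories and queries, the supremum of $\norm{\TD(x)-\xi_\mu}$ is at least $R\,E_M(\lambda,r)$, and is strictly larger if $r<1$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof Sketch]
Let $2R\ell$ be the distance from $\xi_\mu$ to the weighted mean of its competitors, and let $s$ measure how concentrated their weights are.
Spread-out weights on separated points have large variance.
This pushes the competitors away from $\xi_\mu$ and limits their total weight, and $F(\ell,s)$ records the trade-off.
Equality holds when the competitors form a regular simplex. See Appendix~\ref{pf:error}.
\end{proof}

\begin{remark}[Earlier Error Bounds]
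The sparsity-dependent bound in Theorem~2.2 of \citet{hu2023} is never below $m(1+\sqrt d)$, and their exponential bound carries a factor $2m(M-1)$.
For normalized memories, $R\,E_\infty$ involves none of $m$, $d$ and $M$.
Their theorem also asserts that the sparse error is at most the dense error at each query in the ball.
That fails in general: for the patterns $-1,0,1\in\R$, with $\beta=1$ and $x=1/4$, one has $\T(x)=1/2$ and $0<\TD(x)<0.17$.
Part (c) is a valid worst-case form of the comparison.
\end{remark}

\subsection{Optimal Well-Separation Condition}

Iteration succeeds wherever the error bound is smaller than $r$.
For $\lambda>1$, let
\[
\varphi(\ell)=\ell+\frac{(\lambda-1)\ell}{2\lambda\ell^2-1},\qquad
\varrho(\lambda)=\min\Big\{1,\min_{\ell\ge1/\sqrt2}\varphi(\ell)\Big\},\qquad
\lambda_\star=\max_{\ell\ge1/\sqrt2}\frac{2\ell-1}{2\ell^3-2\ell^2+\ell}.
\]

\begin{theorem}[Optimal Basin]\label{thm:basin}
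Let the memory be normalized, with $\lambda>1$, and write $\varrho=\varrho(\lambda)$.
\begin{enumerate}[label=(\alph*)]
\item If $\norm{x-\xi_\mu}=rR$ with $r<\varrho$, then the distance to $\xi_\mu$ never increases along the orbit of $x$, and
\[
\T^t(x)=\xi_\mu\qquad\text{for all }t\ge\log_\lambda\frac{\varrho}{\varrho-r}.
\]
\item If $\varrho<\rho\le1$, some normalized memory with the same $\lambda$ has a pattern that is not $\rho$-stored.
\item We have $\varrho(\lambda)>1/\sqrt2$, and $\varrho(\lambda)\to1/\sqrt2$ as $\lambda\downarrow1$.
Moreover, $\varrho(\lambda)=1$ if and only if $\lambda\ge\lambda_\star$, and $1.107<\lambda_\star<1.109$.
\end{enumerate}
For $\lambda\le1$, a normalized memory of two patterns has no $\rho$-stored pattern, whatever $\rho$ is.
\end{theorem}
\begin{proof}[Proof Sketch]
The nonzero branches of $E_\infty$ are affine in $r$, with slope at least $\lambda$ and fixed point $1$ or $\varphi(\ell)$.
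The extremal memories turn these fixed points into fixed points of $\T$. See Appendix~\ref{pf:basin}.
\end{proof}

\begin{remark}[Earlier Separation Conditions]
The best condition of the form $\min_\mu\Delta_\mu\ge C/\beta$ that guarantees storage in the sense of \citet{hu2023} thus has $C=\lambda_\star$.
Their Theorem~3.1 requires $\Delta_\mu>2mR$, which fails for the closest pair of any normalized memory, since there $\Delta_\mu=2R^2\le2mR$.
\citet{santos2024} prove one-step retrieval within distance $\epsilon$ when $\Delta_\mu\ge1/\beta+2m\epsilon$.
As a guarantee for all patterns, this gives the relative radius $(R/m)(1-1/\lambda)$, which vanishes as $\lambda\downarrow1$ or $R/m\to0$.
\end{remark}

\subsection{Absence of Spurious Memories}

\begin{theorem}[Local Minima]\label{thm:spurious}
Let $x$ be a local minimum of $\En$ and $p=\Sparsemax(\beta\Xi^{\mathsf T}x)$.
Then $x=\Xi p$, and $\lambda_{\nu\nu'}\le1$ whenever $p_\nu,p_{\nu'}>0$.
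The fixed point in Definition~\ref{def:stored} is always a local minimum.
For a normalized memory with $\lambda>1$, the local minima of $\En$ are exactly $\xi_1,\dots,\xi_M$.
\end{theorem}
\begin{proof}[Proof Sketch]
Moving weight between two patterns with $\lambda_{\nu\nu'}>1$ lowers the energy. See Appendix~\ref{pf:spurious}.
\end{proof}

The dense model has no such property.
For $M>b$ orthogonal patterns of norm $m$, their mean is a fixed point of $\TD$ whose Jacobian has norm $b/M<1$, however large $\lambda=b$ is.

\section{Exact Memory Capacity of the Sparse Hopfield Model}\label{sec:capacity}

Let the patterns be independent and uniform on the sphere of radius $m$ in $\R^d$.
Let $P_\rho(M)$ be the probability that all $M$ of them are $\rho$-stored.

\begin{definition}[Capacity]
Fix $\delta\in(0,1)$ and put $L=\ln\frac1{1-\delta}$.
The capacity $M_\rho$ is the largest $M$ such that $P_\rho(M')\ge1-\delta$ for all $2\le M'\le M$.
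The dense capacity $M_\rho^{\mathrm{Dense}}$ is defined in the same way from $\TD$.
\end{definition}

Let $\gamma(K)=\Prob(\lambda_{12}\le K)$, and let $\gamma=\gamma(1)$.
Thus $\gamma$ is the measure of a spherical cap of angle $\arccos(1-1/b)$.

\begin{theorem}[Memory Capacity]\label{thm:capacity}
Let $d\ge3$ and $b>1$.
Put $\theta=\sqrt\gamma$ if $\rho\le1/\sqrt2$, and $\theta=(39.7/b)^{(d-1)/4}$ if $1/\sqrt2<\rho\le1$.
For all $M\ge2$,
\begin{equation}\label{eq:poisson}
\Big|P_\rho(M)-e^{-\binom M2\gamma}\Big|\le4M\gamma+(M^2\gamma)^{3/2}\,\theta .
\end{equation}
Hence $M_\rho\sim\sqrt{2L/\gamma}$ along every sequence of pairs $(d,b)$ with $\theta\to0$.
In particular, for fixed $b$ and $d\to\infty$,
\begin{equation}\label{eq:capacity}
M_\rho=(1+o(1))\sqrt{2L\Big(1-\frac1b\Big)}\;(2\pi d)^{1/4}\Big(\frac{b^2}{2b-1}\Big)^{\frac{d-1}4},
\end{equation}
provided that $\rho\le1/\sqrt2$ or $b\ge40$.
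\end{theorem}
\begin{proof}[Proof Sketch]
Join $\mu$ and $\nu$ when $\lambda_{\mu\nu}\le1$.
If this graph has no edge, Theorem~\ref{thm:basin} and a local refinement of it give storage.
By Theorem~\ref{thm:spurious}, a vertex of degree one has no attractor in its ball.
A Poisson approximation finishes the proof. See Appendix~\ref{pf:capacity}.
\end{proof}

\begin{remark}[Earlier Capacity Bounds]
The lower bound of \citet{santos2024} has order $\sqrt\delta\,\zeta^{(d-1)/2}$, where $1/\zeta\le\vartheta:=\arccos(1-1/b)$, and its retrieval radius vanishes at equality.
Equation~\eqref{eq:capacity} replaces the base $\vartheta^{-2}$ by $(\sin\vartheta)^{-2}$, keeps a basin comparable to $R$, and is also an upper bound.
At $b=2$ the two bases are about $0.91$ and $4/3$.
\end{remark}

One may also require $\T$ to map each ball into itself, as in Theorem~3.1 of \citet{hu2023} and in \citet{hu2024}.
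Our proof of the lower bound gives this invariance, so Theorem~\ref{thm:capacity} is unchanged.
The next result then bounds the success probability by $\Prob(\lambda>1)$, which decreases with $M$.
So storage in this sense cannot reappear at larger loads.

\begin{proposition}[Converse at Every Load]\label{prop:allM}
For all $d\ge3$, $M\ge2$ and $\beta>0$, the following holds almost surely.
If every pattern is $1$-stored and $\T(S_\mu(1))\subseteq S_\mu(1)$ for all $\mu$, then $\lambda>1$.
\end{proposition}

\citet{hu2023} compare a lower bound for the sparse model with a lower bound for the dense model.
We can compare the capacities themselves.

\begin{corollary}[Sparse versus Dense]\label{cor:dense}
Let $0<\rho\le1$.
\begin{enumerate}[label=(\alph*)]
\item For fixed $b$ and all large $d$, $M^{\mathrm{Dense}}_\rho\le4e^{2b}$, in contrast with the exponential growth in \eqref{eq:capacity}.
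\item For fixed $d\ge3$, $\liminf_{b\to\infty}M_\rho/M_\rho^{\mathrm{Dense}}\ge2^{(d-1)/4}$.
\end{enumerate}
\end{corollary}
Both statements are proved in Appendix~\ref{pf:dense}.

\section{Noise Robustness at Exponential Load}\label{sec:noise}

We now retrieve one given pattern from a noisy query.
Keep the random patterns and take $m=1$, so that $b=\beta$.
Fix $b>0$, and let $d\to\infty$ with $(\ln M)/d\to\alpha\in(0,\infty)$.
Put $c=\sqrt{1-e^{-2\alpha}}$, which is the limiting largest overlap of a fixed unit vector with the patterns.

Let $(x_0,\xi_1)$ be independent of $\xi_2,\dots,\xi_M$.
Suppose that $\norm{x_0}\to n_0>0$ and $\ip{x_0}{\xi_1}/\norm{x_0}\to a_0\in(-1,1)$ in probability.
Let $y_0$ be the vector of norm $n_0$ and cosine $a_0$ with $\xi_1$ that is closest to $x_0$.
Define $y_{t+1}=\Phi(y_t)$, where
\begin{equation}\label{eq:Phi}
\Phi(y)=g(y)\,\xi_1+(1-g(y))\,c\,\frac{y}{\norm y},\qquad
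g(y)=\min\big\{1,\ b\,[\ip{y}{\xi_1}-c\norm y]_+\big\}.
\end{equation}
This recursion stays in a plane. The numbers $\norm{y_t}$ and $\ip{y_t}{\xi_1}$ are deterministic and do not depend on $d$.

\begin{theorem}[Multi-Step Retrieval]\label{thm:evolution}
For every fixed $t$, $\norm{\T^t(x_0)-y_t}\to0$ in probability. Moreover:
\begin{enumerate}[label=(\alph*)]
\item If $a_0>c$ and $b(1-c)>1$, there is $t_0$, independent of $d$, such that $\Prob(\T^t(x_0)=\xi_1\text{ for all }t\ge t_0)\to1$.
\item If $a_0>c$ and $b(1-c)<1$, then $y_t\to\frac{c}{1-b(1-c)^2}\,\xi_1$ as $t\to\infty$.
\item If $a_0\le c$, then $y_t=c\,y_0/n_0$ for all $t\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof Sketch]
Each active competitor has vanishing weight and overlap $c+o(1)$ with the direction of the state.
Their remaining components have small pairwise inner products, so they average out for \emph{any} such weights. See Appendix~\ref{pf:evolution}.
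\end{proof}

\begin{corollary}[Shannon Limit]\label{cor:shannon}
Let $b>1$, and let $x_0-\xi_1\sim\mathcal N(0,\sigma^2I_d/d)$ be independent of the patterns, with $\sigma>0$. Put
\[
\alpha_\star=\frac12\ln\min\Big\{1+\frac1{\sigma^2},\ \frac{b^2}{2b-1}\Big\}.
\]
If $\alpha<\alpha_\star$, a bounded number of updates returns $\xi_1$ exactly, with probability tending to one.
If $\alpha>\alpha_\star$, the error after any fixed number of updates has a positive limit.
The error after a single update vanishes only if $b\,(1-c\sqrt{1+\sigma^2})\ge1$.
\end{corollary}

For $b\ge(1-(1+\sigma^2)^{-1/2})^{-1}$, the threshold is $\frac12\ln(1+\sigma^{-2})$.
This is the capacity of the Gaussian channel, which no code and decoder can exceed \citep{shannon1959}.
For example, $b=2+\sqrt2$ suffices at $\sigma=1$.
A single update falls strictly short of this rate at every finite $b$.

\section{Conclusion}\label{sec:conclusion}

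For normalized patterns, worst-case sparse retrieval is governed by $\lambda=2\beta R^2$.
As soon as $\lambda$ exceeds one, all spurious minima are gone and every pattern has a basin of radius $R/\sqrt2$.
An increase of about eleven percent gives the full radius $R$.
For random patterns the same threshold determines the capacity with its leading constant.
For Gaussian query noise, repeated sparse attention decodes at the optimal rate with a temperature that does not depend on the dimension.

\begin{thebibliography}{99}
\bibitem[Arratia et~al.(1989)]{arratia1989} R.~Arratia, L.~Goldstein, and L.~Gordon. Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Annals of Probability}, 17:9--25, 1989.
\bibitem[Cai et~al.(2013)]{cai2013} T.~Cai, J.~Fan, and T.~Jiang. Distributions of angles in random packing on spheres. \emph{JMLR}, 14:1837--1864, 2013.
\bibitem[Hoover et~al.(2025)]{hoover2025} B.~Hoover, Z.~Shi, K.~Balasubramanian, D.~Krotov, and P.~Ram. Dense associative memory with Epanechnikov energy. \emph{NeurIPS}, 2025.
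\bibitem[Hopfield(1982)]{hopfield1982} J.~J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. \emph{PNAS}, 79:2554--2558, 1982.
\bibitem[Hu et~al.(2023)]{hu2023} J.~Y.-C. Hu, D.~Yang, D.~Wu, C.~Xu, B.-Y. Chen, and H.~Liu. On sparse modern Hopfield model. \emph{NeurIPS}, 2023. arXiv:2309.12673.
\bibitem[Hu et~al.(2024)]{hu2024} J.~Y.-C. Hu, D.~Wu, and H.~Liu. Provably optimal memory capacity for modern Hopfield models: transformer-compatible dense associative memories as spherical codes. \emph{NeurIPS}, 2024. arXiv:2410.23126.
\bibitem[Hu et~al.(2025)]{hu2025} J.~Y.-C. Hu, B.-Y. Chen, D.~Wu, F.~Ruan, and H.~Liu. Nonparametric modern Hopfield models. \emph{ICML}, 2025.
\bibitem[Lucibello and M\'ezard(2024)]{lucibello2024} C.~Lucibello and M.~M\'ezard. Exponential capacity of dense associative memories. \emph{Physical Review Letters}, 132:077301, 2024.
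\bibitem[Martins and Astudillo(2016)]{martins2016} A.~F.~T. Martins and R.~Astudillo. From softmax to sparsemax: a sparse model of attention and multi-label classification. \emph{ICML}, 2016.
\bibitem[Martins et~al.(2023)]{martins2023} A.~F.~T. Martins, V.~Niculae, and D.~McNamee. Sparse modern Hopfield networks. \emph{NeurIPS Workshop on Associative Memory and Hopfield Networks}, 2023.
\bibitem[Motzkin and Straus(1965)]{motzkin1965} T.~S. Motzkin and E.~G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canadian Journal of Mathematics}, 17:533--540, 1965.
\bibitem[Petrova et~al.(2026)]{petrova2026} T.~Petrova, E.~Polyachenko, and R.~State. Geometric entropy and retrieval phase transitions in continuous thermal dense associative memory. arXiv:2604.07401, 2026.
\bibitem[Ramsauer et~al.(2021)]{ramsauer2021} H.~Ramsauer et~al. Hopfield networks is all you need. \emph{ICLR}, 2021.
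\bibitem[Rankin(1955)]{rankin1955} R.~A. Rankin. The closest packing of spherical caps in $n$ dimensions. \emph{Proceedings of the Glasgow Mathematical Association}, 2:139--144, 1955.
\bibitem[Santos et~al.(2024)]{santos2024} S.~Santos, V.~Niculae, D.~McNamee, and A.~F.~T. Martins. Sparse and structured Hopfield networks. \emph{ICML}, 2024. arXiv:2402.13725.
\bibitem[Santos et~al.(2025)]{santos2025} S.~Santos, V.~Niculae, D.~McNamee, and A.~F.~T. Martins. Hopfield--Fenchel--Young networks: a unified framework for associative memory retrieval. \emph{JMLR}, 26, 2025.
\bibitem[Schimmenti and Ciarchi(2026)]{schimmenti2026} V.~M. Schimmenti and M.~Ciarchi. A bifurcation theory for the equilibria of modern Hopfield networks. arXiv:2609.07757, 2026.
\bibitem[Scozzari and Tardella(2008)]{scozzari2008} A.~Scozzari and F.~Tardella. A clique algorithm for standard quadratic programming. \emph{Discrete Applied Mathematics}, 156:2439--2448, 2008.
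\bibitem[Shannon(1959)]{shannon1959} C.~E. Shannon. Probability of error for optimal codes in a Gaussian channel. \emph{Bell System Technical Journal}, 38:611--656, 1959.
\bibitem[Villatoro(2026)]{villatoro2026} F.~R. Villatoro. Basin-preserving discretizations of modern Hopfield retrieval dynamics: energy cells, dissipation, and the attention limit. arXiv:2608.21304, 2026.
\bibitem[Wu et~al.(2024)]{wu2024} D.~Wu, J.~Y.-C. Hu, W.~Li, B.-Y. Chen, and H.~Liu. STanHop: sparse tandem Hopfield model for memory-enhanced time series prediction. \emph{ICLR}, 2024.
\end{thebibliography}

\appendix

\section{Nomenclature Table}
\begin{center}
\begin{tabular}{cl}
\toprule
Symbol & Meaning\\
\midrule
$m$, $R$ & Largest pattern norm; half the minimal distance between patterns\\
$b$, $\lambda_{\mu\nu}$, $\lambda$ & $\beta m^2$; $\beta\norm{\xi_\mu-\xi_\nu}^2/2$; $2\beta R^2$\\
$r$, $E_M(\lambda,r)$ & Query distance and worst-case error, in units of $R$\\
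$\rho$, $\varrho(\lambda)$ & Required and guaranteed basin radius, in units of $R$\\
$\gamma(K)$, $\gamma$ & $\Prob(\lambda_{12}\le K)$; $\gamma(1)$\\
$\delta$, $L$ & Allowed failure probability; $-\ln(1-\delta)$\\
$\alpha$, $c$ & Limit of $(\ln M)/d$; $\sqrt{1-e^{-2\alpha}}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Related Works and Limitations}\label{app:related}

\paragraph{Sparse Hopfield Models.}
The model of \citet{hu2023} was extended to entmax by \citet{wu2024} and \citet{martins2023}, and sparse-structured variants were studied by \citet{hu2025}.
Using the margin property \eqref{eq:margin} for exact retrieval is the idea of \citet{martins2023} and \citet{santos2024,santos2025}.
Their retrieval guarantees cover many regularizers, and apply when the first update is already exact.
Theorems~\ref{thm:error} and~\ref{thm:basin} control the region where it is not.

\paragraph{Memory Capacity.}
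Reducing capacity to the smallest angle between random points goes back to \citet{ramsauer2021}, and the law of that angle is known \citep{cai2013}.
Together with the fixed-point criterion of \citet{santos2024}, that law already determines how many random patterns can be exact fixed points.
The new content of Theorem~\ref{thm:capacity} is that demanding large basins loses nothing, and allowing displaced attractors gains nothing.
\citet{hu2024} use spherical codes to count optimally placed patterns that satisfy a well-separation inequality, which is a different quantity.
\citet{lucibello2024} compute thresholds and one-step basins for the dense model by a random-energy analysis, with $b$ proportional to $d$ at exponential load.
The extreme overlap $c$ plays the same role there as here.
The overlap threshold $1-1/b$ also appears in the thermodynamic study by \citet{petrova2026} of the Epanechnikov energy of \citet{hoover2025}.

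\paragraph{Techniques.}
The variance identity in \eqref{eq:geom} is the device behind the classical packing bounds of Blichfeldt and \citet{rankin1955}.
The weight-shifting argument for Theorem~\ref{thm:spurious} is that of \citet{motzkin1965}; see \citet{scozzari2008} for general quadratic programs on the simplex.
For the dense model, \citet{schimmenti2026} study equilibria in simplex coordinates, and \citet{villatoro2026} certifies basins through sublevel sets of the energy.

\subsection{Limitations}
The extremal memories in Theorems~\ref{thm:error} and~\ref{thm:basin} use a dimension comparable to $M$, so better constants may hold in low dimension.
We do not claim that the bound for unequal norms is attained.
For $\rho>1/\sqrt2$ and $1<b<40$, we claim only the upper bound in \eqref{eq:capacity}.
Without invariance of the balls, the capacity locates the first load at which storage fails.
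Theorem~\ref{thm:spurious} does not exclude saddle points.
Theorem~\ref{thm:evolution} takes $d\to\infty$ before $t\to\infty$, so its parts (b) and (c) do not describe the limit of the orbit at fixed $d$.

\section{Proofs of Main Text}\label{app:proofs}

\subsection{Theorem~\ref{thm:error}}\label{pf:error}

Replacing $(\Xi,x,\beta)$ by $(\Xi/2R,\,x/2R,\,4R^2\beta)$ preserves the scores $z=\beta\Xi^{\mathsf T}x$ and the numbers $\lambda,\eta,r$.
So in this subsection $R=1/2$, $\beta=2\lambda$ and $\norm{x-\xi_\mu}=r/2$.

Let $p=\Sparsemax(z)$ and $\varepsilon=\norm{\T(x)-\xi_\mu}/R$.
For upper bounds we may assume $\varepsilon>0$, so that $q:=1-p_\mu>0$.
For $\nu\neq\mu$ put $w_\nu=p_\nu/q$ and $v_\nu=\xi_\nu-\xi_\mu$, and define
\[
\ell=\Big\lVert\sum_\nu w_\nu v_\nu\Big\rVert,\qquad A=\sum_\nu w_\nu\norm{v_\nu}^2,\qquad s=\frac{1+\norm w^2}2 .
\]
Then $\varepsilon=2q\ell$. Also $s\in[s_M,1]$, because $w$ is a probability vector with $M-1$ entries.

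\begin{lemma}\label{lem:key}
We have
\begin{align}
\varepsilon&\le\frac\ell s\,(1+\eta-\lambda A+\lambda r\ell),\label{eq:kkt}\\
A&\ge\max\{1,\ \ell^2+1-s\}.\label{eq:geom}
\end{align}
\end{lemma}
\begin{proof}
If $p_\nu>0$, then $p_\nu=z_\nu-\tau$, while always $p_\mu\ge z_\mu-\tau$.
Since $2\ip{v_\nu}{\xi_\mu}=\norm{\xi_\nu}^2-\norm{\xi_\mu}^2-\norm{v_\nu}^2$, each such $\nu$ satisfies
\[
qw_\nu\le p_\mu+z_\nu-z_\mu\le1-q+\eta-\lambda\norm{v_\nu}^2+2\lambda\ip{v_\nu}{x-\xi_\mu}.
\]
Multiply by $w_\nu$, sum, and apply Cauchy--Schwarz to the last term.
This gives $q\norm w^2\le1-q+\eta-\lambda A+\lambda r\ell$, which yields \eqref{eq:kkt}.
All distances between patterns are at least one. Hence $A\ge1$, and
\[
A-\ell^2=\frac12\sum_{\nu,\nu'}w_\nu w_{\nu'}\norm{v_\nu-v_{\nu'}}^2\ge\frac{1-\norm w^2}2=1-s.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:opt}
For $s_0\in[\frac12,1]$,
\[
\max\{F(\ell,s):s_0\le s\le1,\ \ell\ge\sqrt s\}=\max\Big\{F(1,1),\ \max_{\ell\ge\sqrt{s_0}}F(\ell,s_0)\Big\},
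\]
where $F(1,1)=1-\lambda(1-r)$.
If $\lambda\ge1$, then $F(\ell,s)\le F(1,1)$ for all $\ell\ge1$ and $s\in[\frac12,1]$.
\end{lemma}
\begin{proof}
Only the inequality ``$\le$'' needs proof.
Write $F(\ell,s)=\ell\,(\lambda-G(\ell)/s)$ with $G(\ell)=\lambda-1+\lambda\ell(\ell-r)$. Thus $F$ is monotone in $s$.

If $\ell\le1$, then $s\in[s_0,\ell^2]$, so $F(\ell,s)\le\max\{F(\ell,s_0),F(\ell,\ell^2)\}$.
The function $F(\ell,\ell^2)=(1-\lambda)/\ell+\lambda r$ is monotone in $\ell$, so it is at most $\max\{F(\sqrt{s_0},s_0),F(1,1)\}$.

If $\ell\ge1$ and $G(\ell)<0$, then $F(\ell,s)\le F(\ell,s_0)$.

Finally, $G$ increases on $[1,\infty)$, so $\{\ell\ge1:G(\ell)\ge0\}$ is a half-line $[\ell_0,\infty)$.
On it, $F(\ell,s)\le F(\ell,1)\le F(\ell_0,1)$, because
\[
\partial_\ell F(\ell,1)=-G(\ell)-\lambda(\ell^2-1)-\lambda\ell(\ell-r)\le0.
\]
Either $\ell_0=1$, which is always so when $\lambda\ge1$, or $G(\ell_0)=0$ and $F(\ell_0,1)=F(\ell_0,s_0)$.
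\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
(a) Suppose first that $\eta=0$.
If $\ell\ge\sqrt s$, Lemma~\ref{lem:key} gives $\varepsilon\le F(\ell,s)$.
If $\ell<\sqrt s$, it gives $0<\varepsilon\le(\ell/s)(1-\lambda+\lambda r\ell)$.
Both factors are then positive and nondecreasing in $\ell$, so $\varepsilon\le F(\sqrt s,s)$.
Lemma~\ref{lem:opt} with $s_0=s_M$ now gives $\varepsilon\le E_M$, and with $s_0=\frac12$ it gives $E_M\le E_\infty$.
For $\eta>0$, factor $1+\eta$ out of \eqref{eq:kkt} and repeat the argument with $\lambda/(1+\eta)$ in place of $\lambda$.

(b) Let $s=\frac{k+1}{2k}$. Take either $k\ge2$ and $\ell\ge\sqrt s$, or $k=1$ and $\ell=1$.
Let $u$ be a unit vector.
Let $f_1,\dots,f_k\perp u$ be the vertices of a regular simplex with unit edges and center $0$, so that $\norm{f_j}^2=\frac{k-1}{2k}=1-s$. Put
\begin{equation}\label{eq:simplex}
\xi_{j+1}=\xi_1+\ell u+f_j\quad(1\le j\le k),\qquad x=\xi_1+\tfrac r2u .
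\end{equation}
These $k+1$ patterns have minimal distance one.
They are affinely independent, so we may take their circumcenter as the origin, which makes the memory normalized.
All score gaps $z_1-z_{j+1}$ equal $\Gamma=\lambda(\ell^2+1-s-r\ell)$.
Since $\ell^2+1-s\ge\max\{1,\ell^2\}\ge\ell$, we have $\Gamma\ge\lambda\ell(1-r)\ge0$.
Sparsemax gives the competitors equal weights, with total $q=\frac k{k+1}[1-\Gamma]_+$. Therefore
\begin{equation}\label{eq:attain}
\T(x)=\xi_1+q\ell u=\xi_1+\tfrac12[F(\ell,s)]_+\,u .
\end{equation}
If the third term in \eqref{eq:E} is the largest, take $k=M-1$ and the maximizing $\ell$.
Otherwise take $k=1$, and place the two patterns on a circle of large radius $m$ about the origin.
Add $M-2$ patterns on that circle, at distance at least $m$ from the first two and at least one from each other.
Their score gaps tend to infinity with $m$.
For large $m$ they receive no weight, and the error is $R\,[F(1,1)]_+=R\,E_M$.

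(c) In \eqref{eq:simplex}, softmax gives the competitors equal weights with total
\[
\frac k{k+e^\Gamma}\ge\frac k{k+1}\,e^{-\Gamma}\ge\frac k{k+1}[1-\Gamma]_+ .
\]
The last inequality is strict when $\Gamma>0$, and so when $r<1$.
In the case $k=1$, the effect of the added patterns on $\TD(x)$ tends to zero as $m\to\infty$, since their score gaps grow like $m^2$.
\end{proof}

The following refinement is used for the capacity.

\begin{lemma}[One Close Neighbor]\label{lem:one}
Let the memory be normalized, with $\lambda>1$.
Suppose that at most one $\nu\ne\mu$ has $\lambda_{\mu\nu}<\lambda+1$.
Then $\varepsilon\le[1-\lambda(1-r)]_+$ for all $r\in[0,1]$.
Consequently, for every $\rho\le1$, the ball $S_\mu(\rho)$ is invariant and $\xi_\mu$ is $\rho$-stored.
\end{lemma}
\begin{proof}
If $\ell\ge1$, Lemmas~\ref{lem:key} and~\ref{lem:opt} give $\varepsilon\le F(\ell,s)\le F(1,1)$.
Otherwise, let $\bar w=\max_\nu w_\nu$. Then
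\[
\lambda(A-1)=\sum_\nu w_\nu(\lambda_{\mu\nu}-\lambda)\ge1-\bar w\ge\tfrac12(1-\bar w^2)\ge1-s .
\]
By \eqref{eq:kkt}, $\varepsilon\le\ell\,(1-\lambda(1-r\ell)/s)\le[1-\lambda(1-r)]_+$, because $\ell,s\le1$.
So along an orbit with $r<1$, the number $1-r$ grows by a factor of at least $\lambda$ at each step until $r=0$.
\end{proof}

\subsection{Theorem~\ref{thm:basin}}\label{pf:basin}
\begin{proof}
(a) Direct expansion gives
\[
F(\ell,\tfrac12)=r-(2\lambda\ell^2-1)(\varphi(\ell)-r),\qquad F(1,1)=r-(\lambda-1)(1-r).
\]
For $\ell\ge1/\sqrt2$ we have $2\lambda\ell^2-1\ge\lambda-1$ and $\varphi(\ell)\ge\varrho$.
Hence $E_\infty(\lambda,r)\le[r-(\lambda-1)(\varrho-r)]_+$ for $r<\varrho$.
By Theorem~\ref{thm:error}, the relative distances $r_t$ along the orbit satisfy $\varrho-r_{t+1}\ge\min\{\varrho,\lambda(\varrho-r_t)\}$.
They are therefore nonincreasing, and vanish once $\lambda^t(\varrho-r)\ge\varrho$.

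(b) Choose $\ell>1/\sqrt2$ with $\varphi(\ell)<\rho$, and use the memory \eqref{eq:simplex} with $k$ large.
The equation $F(\ell,s)=r$ is affine in $r$.
As $k\to\infty$ we have $s\to\frac12$, so its solution tends to $\varphi(\ell)\in(0,\rho)$.
By \eqref{eq:attain}, $S_1(\rho)$ then contains a fixed point other than $\xi_1$.
Since $\xi_1$ is also fixed, it is not $\rho$-stored.

(c) We have $\varphi(\ell)>\ell$, so the minimum is attained and exceeds $1/\sqrt2$.
For each fixed $\ell>1/\sqrt2$, $\varphi(\ell)\to\ell$ as $\lambda\downarrow1$, which gives the limit.
The inequality $\varphi(\ell)\ge1$ rearranges to $\lambda\ge(2\ell-1)/(2\ell^3-2\ell^2+\ell)$, which gives the criterion for $\varrho=1$.
The derivative of this fraction has the sign of $-(8\ell^3-10\ell^2+4\ell-1)$.
The cubic in parentheses is negative at both of its critical points, $\frac13$ and $\frac12$.
So it has one real root $\ell_\star$, and evaluating it shows $0.8286<\ell_\star<0.8287$.
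At this root the fraction equals $2/(6\ell_\star^2-4\ell_\star+1)\in(1.107,1.109)$.

Finally, let $M=2$ and $\lambda\le1$.
By \eqref{eq:attain}, $\T$ acts on the segment $[\xi_1,\xi_2]$ by multiplying the displacement from the midpoint by $\lambda$.
Either every point of the segment is fixed, or every orbit on it tends to the midpoint, which lies in neither open ball.
\end{proof}

\subsection{Theorem~\ref{thm:spurious}}\label{pf:spurious}
\begin{proof}
We have $J(\cdot,p)\ge\En$, with equality at $x$.
So $x$ is a local minimum of $J(\cdot,p)$, which means $x=\Xi p$.
Let $\nu\ne\nu'$ lie in the support of $p$, and put $h=e_\nu-e_{\nu'}$.
Then $p_\nu-p_{\nu'}=\beta\ip{\Xi h}{x}$, and $p+th$ is a probability vector for small $|t|$.
Expanding $J(\Xi p',p')=-\frac12\norm{\Xi p'}^2+(\norm{p'}^2-1)/(2\beta)$ at $p'=p+th$, the linear term vanishes, and
\[
\En(x+t\Xi h)\le J(x+t\Xi h,\,p+th)=\En(x)+\frac{t^2}\beta(1-\lambda_{\nu\nu'}).
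\]
Local minimality forces $\lambda_{\nu\nu'}\le1$.

For any $y$, with weights $p'=\Sparsemax(\beta\Xi^{\mathsf T}y)$, we have $\En(\T(y))\le J(\Xi p',p')\le J(y,p')=\En(y)$.
Since $\En$ is continuous, a fixed point that attracts a neighborhood of itself is a local minimum.

If $\lambda>1$, the support at a local minimum has one element, so the minimum is a pattern.
Conversely, each pattern of a normalized memory attracts a neighborhood by Theorem~\ref{thm:basin}.
\end{proof}

\subsection{Theorem~\ref{thm:capacity}}\label{pf:capacity}

We use the following case of Theorem~1 of \citet{arratia1989}.
Let $W=\sum_iX_i$ be a finite sum of indicators with mean $\Lambda>0$.
Suppose each $i$ has a set $B_i\ni i$ such that $X_i$ is independent of $(X_j)_{j\notin B_i}$. Then
\[
|\Prob(W=0)-e^{-\Lambda}|\le\frac1\Lambda\Big(\sum_i\sum_{j\in B_i}\mathbb EX_i\,\mathbb EX_j+\sum_i\sum_{j\in B_i\setminus\{i\}}\mathbb E[X_iX_j]\Big).
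\]
Apply this to the events $\{\lambda_{\mu\nu}\le K\}$, with $B_{\{\mu,\nu\}}$ the $2M-3$ pairs that meet $\{\mu,\nu\}$.
By rotation invariance, any two of these events are independent. Therefore
\begin{equation}\label{eq:cs}
\Big|\Prob(\lambda>K)-e^{-\binom M2\gamma(K)}\Big|\le4M\gamma(K).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
\emph{Cap estimates.}
The variable $\lambda_{12}/b$ has density $C_d\,(t(2-t))^{(d-3)/2}$ on $[0,2]$, where $C_d\sim\sqrt{d/(2\pi)}$.
Rescaling $t$ gives $\gamma(K)\le K^{(d-1)/2}\gamma$ for $K\ge1$.
Let $\chi=\sqrt{2b-1}/b<1$. The substitution $\sqrt{t(2-t)}=\chi y$ gives
\begin{equation}\label{eq:cap}
\gamma=C_d\,\chi^{d-1}\int_0^1\frac{y^{d-2}\,\mathrm dy}{\sqrt{1-\chi^2y^2}},
\qquad\text{so}\qquad
\gamma\sim\frac{\chi^{d-1}}{(1-1/b)\sqrt{2\pi d}}\quad(b\text{ fixed},\ d\to\infty).
\end{equation}
Replacing $\chi$ by $1$ in the integral gives $\gamma\le\frac12\chi^{d-1}\le(2/b)^{(d-1)/2}$.
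In particular $\sqrt\gamma\le\theta$ in both cases.

Let $\mathcal C(K)$ be the event that some $\mu$ has two indices $\nu\ne\mu$ with $\lambda_{\mu\nu}\le K$.
For $K\ge1$, a union bound gives
\begin{equation}\label{eq:cherry}
\Prob(\mathcal C(K))\le M^3\gamma(K)^2\le(M^2\gamma)^{3/2}K^{d-1}\sqrt\gamma .
\end{equation}

\emph{Upper bound.}
Suppose that $\lambda\le1$ and that $\mathcal C(1)$ fails.
Almost surely no $\lambda_{\mu\nu}$ equals one.
So there are $\mu\neq\nu$ with $\lambda_{\mu\nu}<1$ and $\lambda_{\mu\nu'}>1$ for all $\nu'\notin\{\mu,\nu\}$.
Assume that $\xi_\mu$ is $\rho$-stored, with fixed point $x^\star$ and weights $p$.
The pattern nearest to $x^\star$ is $\xi_\mu$, so it has the largest score, and $p_\mu>0$.
By Theorem~\ref{thm:spurious}, the support of $p$ is $\{\mu\}$ or $\{\mu,\nu\}$.

In the first case $x^\star=\xi_\mu$, and \eqref{eq:margin} gives $\lambda_{\mu\nu}\ge1$, a contradiction.
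In the second case,
\[
p_\mu-p_\nu=\beta\ip{\xi_\mu-\xi_\nu}{p_\mu\xi_\mu+p_\nu\xi_\nu}=\lambda_{\mu\nu}(p_\mu-p_\nu).
\]
So $x^\star$ is the midpoint of the two patterns.
Its distance from $\xi_\mu$ is at least $R$, again a contradiction.
Thus, for every $\rho\le1$ and $b>1$,
\[
P_\rho(M)\le\Prob(\lambda>1)+(M^2\gamma)^{3/2}\sqrt\gamma .
\]

\emph{Lower bound.}
If $\rho\le1/\sqrt2$, Theorem~\ref{thm:basin} gives $P_\rho(M)\ge\Prob(\lambda>1)$.
For general $\rho$, suppose that $\lambda>1$ and that $\mathcal C(2.11)$ fails.
If $\lambda\ge\lambda_\star$, all patterns are $\rho$-stored by Theorem~\ref{thm:basin}.
If not, then $\lambda+1<2.11$, and Lemma~\ref{lem:one} applies to every pattern.
Since $2\cdot2.11^4<39.7$, \eqref{eq:cherry} gives
\[
P_\rho(M)\ge\Prob(\lambda>1)-(M^2\gamma)^{3/2}(39.7/b)^{(d-1)/4}.
\]
Together with \eqref{eq:cs}, these bounds prove \eqref{eq:poisson}.

\emph{Capacity.}
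If $\theta\to0$, then $\gamma\to0$.
For every fixed $C$, it follows that $P_\rho(M)=e^{-M^2\gamma/2}+o(1)$ uniformly in $M\le C\gamma^{-1/2}$.
Hence $M_\rho^2\gamma/2\to L$, and \eqref{eq:cap} gives \eqref{eq:capacity}.
\end{proof}

\subsection{Proposition~\ref{prop:allM} and Corollary~\ref{cor:dense}}\label{pf:dense}

\begin{proof}[Proof of Proposition~\ref{prop:allM}]
Let $\xi_\mu,\xi_\nu$ be a closest pair, with midpoint $y$.
The closures of their two balls are invariant and meet only at $y$. Hence $\T(y)=y$.
No pattern is nearer to $y$ than these two, so the support $S$ of the weights at $y$ contains $\mu$ and $\nu$.
With $\bar\xi$ the mean of the patterns in $S$, the fixed-point equation reads
\[
\frac{\xi_\mu+\xi_\nu}2=\bar\xi+\beta\sum_{j\in S}\Big\langle\xi_j-\bar\xi,\frac{\xi_\mu+\xi_\nu}2\Big\rangle\xi_j .
\]
For fixed $\mu,\nu,S$, this is a real-analytic equation on a connected product of spheres.
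If $|S|\ge3$, it fails when $\xi_\nu=-\xi_\mu$ and the other patterns in $S$ coincide.
It therefore holds with probability zero, and almost surely $S=\{\mu,\nu\}$.

Also, almost surely no other pattern lies exactly at the threshold, which would require $\beta\ip{\xi_\mu-\xi_j}{y}=\frac12$.
So near $y$, the map $\T$ agrees with that of the two-pattern memory.
If $\lambda\le1$, the points of the segment near $y$ are all fixed or all converge to $y\notin S_\mu(1)$.
Either possibility contradicts storage.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dense}]
Rescale so that $m=1$ and $\beta=b$.

(a) Fix $M=\lfloor4e^{2b}\rfloor+1$.
As $d\to\infty$, $\Xi^{\mathsf T}\Xi\to I_M$ and $R^2\to\frac12$ in probability.
A fixed point $x=\Xi p\in S_1(\rho)$ of $\TD$ would satisfy $(1-p_1)^2\le\norm{p-e_1}^2\le\frac12+o(1)$, and so $p_1>\frac14$.
But $\norm x\le1$, so all scores lie in $[-b,b]$ and $p_1\le e^{2b}/M<\frac14$.
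The probability of storing $M$ patterns therefore tends to zero.

(b) Fix $K\in(0,2)$ and $L'>L$.
For fixed $d$, the density above shows that $\gamma(K')$ is asymptotic to a constant times $(K'/b)^{(d-1)/2}$ whenever $K'/b\to0$.
Let $M=\lceil\sqrt{2L'/\gamma(K)}\,\rceil=O(b^{(d-1)/4})$.
By \eqref{eq:cs}, $\Prob(\lambda\le K)\to1-e^{-L'}>\delta$.
The probability that distinct $\mu,\nu,j$ have $\lambda_{\mu\nu}\le K$ and $\lambda_{\mu j}\le b^{1/4}$ is at most
\[
M^3\gamma(K)\gamma(b^{1/4})=O(b^{-(d-1)/8}).
\]
Suppose that $\lambda\le K$ and that no such triple exists.
Let $y$ be the midpoint of a closest pair, and let $B$ be the ball of radius $2R\le2b^{-1/2}$ about $y$.
For large $b$, on $B$ every other pattern has softmax weight at most $e^{-b^{1/4}/2}$.
The Jacobian of $\TD$ is $b$ times the covariance of the patterns under the softmax weights $p$.
On $B$ its norm is therefore at most
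\[
b\sum_jp_j\norm{\xi_j-y}^2\le bR^2+4bMe^{-b^{1/4}/2}\le\frac K2+o(1)<1.
\]
So the convex set $B$ contains at most one fixed point.
It contains the two disjoint balls of the closest pair, so these patterns are not both stored.
Hence $M^{\mathrm{Dense}}_\rho<M$ for large $b$.
By Theorem~\ref{thm:capacity}, $M_\rho/M\to\sqrt{L/L'}\,K^{(d-1)/4}$.
Let $L'\downarrow L$ and $K\uparrow2$.
\end{proof}

\subsection{Theorem~\ref{thm:evolution} and Corollary~\ref{cor:shannon}}\label{pf:evolution}

Let $I(a)=-\frac12\ln(1-a^2)$, so that $I(c)=\alpha$.
By \eqref{eq:cap}, a uniform unit vector has overlap at least $a\in(0,1)$ with a fixed unit vector with probability $e^{-dI(a)+o(d)}$.
We write $o_P(1)$ for quantities that tend to zero in probability.

\begin{lemma}[Stable One-Step Limit]\label{lem:step}
Let $(y,\xi_1)$ be independent of $\xi_2,\dots,\xi_M$, with $\norm y=n>0$ and $\ip y{\xi_1}=na$ for constants $n,a$.
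Let $x$ be any random vector, possibly depending on all the patterns, with $\norm{x-y}=o_P(1)$.
Then $\norm{\T(x)-\Phi(y)}=o_P(1)$.
If $bn(a-c)>1$, then $\T(x)=\xi_1$ with probability tending to one.
\end{lemma}
\begin{proof}
Let $\hat y=y/n$. For $\nu\ge2$, write $\xi_\nu=c_\nu\hat y+\sqrt{1-c_\nu^2}\,u_\nu$.
Given $y$ and the $c_\nu$, the $u_\nu$ are independent and uniform on the unit sphere of $\hat y^\perp$.
For $\epsilon\in(0,c)$, let $N_\epsilon=\{\nu\ge2:c_\nu\ge c-\epsilon\}$.
Its size is binomial with mean $e^{d(\alpha-I(c-\epsilon))+o(d)}$, so it tends to infinity in probability.
Together with a union bound above $c$, this gives $\max_{\nu\ge2}c_\nu=c+o_P(1)$.

\emph{Weights.}
The scores at $x$ are $z_1=bna+o_P(1)$ and $z_\nu=bnc_\nu+o_P(1)$, uniformly in $\nu$.
With \eqref{eq:margin}, this proves the last claim of the lemma.
Since $\sum_\nu[z_\nu-\tau]_+=1$, we have $\tau\ge bn(c-\epsilon)-|N_\epsilon|^{-1}-o_P(1)$.
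As $\epsilon$ is arbitrary, $\tau\ge bnc-o_P(1)$. Consequently,
\[
\max_{\nu\ge2}p_\nu=o_P(1),\qquad\max_{\nu\ge2:\,p_\nu>0}|c_\nu-c|=o_P(1),\qquad p_1\le g(y)+o_P(1).
\]
Either $p_1=1$, or some $\nu\ge2$ has positive weight and then $\tau\le bnc+o_P(1)$.
In both cases $p_1\ge g(y)-o_P(1)$. Therefore
\[
\norm{\T(x)-\Phi(y)}\le\norm V+o_P(1),\qquad V=\sum_{\nu\ge2}p_\nu\sqrt{1-c_\nu^2}\,u_\nu .
\]

\emph{Transverse part.}
Fix $\omega\in(0,1)$, and choose $\epsilon$ with $\alpha-I(c-\epsilon)<I(\omega)/3$.
The following three events have probability tending to one.
First, $|N_\epsilon|\le e^{dI(\omega)/3}$, by Markov's inequality.
Second, $\ip{u_\nu}{u_{\nu'}}\le\omega$ for all distinct $\nu,\nu'\in N_\epsilon$, by a union bound conditional on the $c_\nu$.
Third, every $\nu\ge2$ with positive weight lies in $N_\epsilon$.
On these events, $\norm V^2\le\max_{\nu\ge2}p_\nu+\omega$, because the coefficients in $V$ are nonnegative and sum to at most one.
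As $\omega$ is arbitrary, $\norm V=o_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:evolution}]
Write $n_t=\norm{y_t}$, $a_t=\ip{y_t}{\xi_1}/n_t$ and $g_t=g(y_t)$.
Since $g_t>0$ only if $a_t>c$, projecting \eqref{eq:Phi} on $y_t/n_t$ gives
\[
c\le g_ta_t+(1-g_t)c\le n_{t+1}\le1 .
\]
So the recursion is well defined.
Each $y_t$ depends only on $(x_0,\xi_1)$, and $\norm{x_0-y_0}=o_P(1)$.
The first claim follows by induction from Lemma~\ref{lem:step}.
Part (c) is immediate, since there $g_t=0$ for all $t$.

Now let $a_0>c$, and put $\psi_t=\arccos a_t$. If $a_t>c$, then
\[
\tan\psi_{t+1}=\frac{(1-g_t)\,c\sin\psi_t}{g_t+(1-g_t)\,c\cos\psi_t}\le(1-g_t)\tan\psi_t .
\]
So $a_t$ is nondecreasing, and $g_t\ge\min\{1,\,b\min(n_0,c)(a_0-c)\}>0$ for all $t$.
Hence $a_t\to1$.

(a) There is $\kappa>1$ with $b(a_t-c)\ge\kappa$ for all large $t$.
For these $t$, we have $n_{t+1}\ge\ip{y_{t+1}}{\xi_1}\ge g_t\ge\min\{1,\kappa n_t\}$.
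The $n_t$ are bounded, so $g_{t_1}=1$ for some $t_1$, and $y_{t_1+1}=\xi_1$.
Apply the last claim of Lemma~\ref{lem:step} with $y=\xi_1$, once to $x=\T^{t_1+1}(x_0)$ and once to $x=\xi_1$.
This proves (a) with $t_0=t_1+2$.

(b) For $t\ge1$ we have $bn_t(a_t-c)\le b(1-c)<1$, so $g_t=bn_t(a_t-c)$.
As $t\to\infty$, it follows that
\[
n_{t+1}=c+(1-c)g_t+o(1)=c+b(1-c)^2n_t+o(1).
\]
Since $b(1-c)^2<1$, $n_t$ converges to $c/(1-b(1-c)^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shannon}]
Here $n_0=\sqrt{1+\sigma^2}$ and $a_0=1/n_0$.
The inequality $a_0>c$ is equivalent to $\alpha<\frac12\ln(1+\sigma^{-2})$, and $b(1-c)>1$ is equivalent to $\alpha<\frac12\ln\frac{b^2}{2b-1}$.
So Theorem~\ref{thm:evolution}(a) covers $\alpha<\alpha_\star$.

By \eqref{eq:Phi}, $g_t<1$ implies $\norm{y_{t+1}}<1$, and hence $y_{t+1}\ne\xi_1$.
As $g_0=\min\{1,b[1-cn_0]_+\}$, this proves the claim about a single update.
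If $\alpha>\alpha_\star$, then either $a_0<c$ and all $g_t$ vanish, or $g_t\le b(1-c)<1$ for all $t$.
In both cases the error after $t$ updates tends in probability to $\norm{y_t-\xi_1}>0$.
\end{proof}

\end{document}
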